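# On the Stopping Time of Some Possibilistic Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Possibilistic clustering algorithms are halted when no membership changes by $\epsilon$ or more. We study how the worst-case number of iterations grows with the number $n$ of data points. The number of clusters, the fuzzifier $m>1$ and a sufficiently small $\epsilon$ are fixed, and the scale parameters stay constant during a run. For the two standard algorithms with exponential memberships, the answer is $\Theta(\log n)$. For the two with power-law memberships, it is $O(n^{1-1/m})$ in every dimension $p$, and this exponent is sharp for $p\ge3$. When $m\ne3$, the order $n^{1-1/m}$ itself is attained if and only if $m<3$ and $p\ge4$. Both thresholds come from Sard's theorem, and the slow data sets are built from Whitney's example of its failure.

**Keywords:** Possibilistic clustering, mean shift, iteration complexity, Sard's theorem

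## 1 Introduction

A possibilistic clustering algorithm (PCA) assigns to data $x_1,\dots,x_n\in\mathbb R^p$ a set of centers $a_1,\dots,a_c$ and a membership matrix $\mu=(\mu_{ij})$. Zhou, Cao and Yang [17] consider four such algorithms. Each alternates the updates

$$a_i=\frac{\sum_j\mu_{ij}^m x_j}{\sum_j\mu_{ij}^m},\qquad \mu_{ij}=u\left(\frac{|x_j-a_i|^2}{\eta_i}\right),\tag{1}$$

where the $\eta_i$ are positive constants. With $q=1/(m-1)$, the membership function $u$ and the weight $w=u^m$ are as follows.

| Algorithm | $u(t)$ | $w(t)$ |
|---|---|---|
| PCA93 [7] | $(1+t^q)^{-1}$ | $(1+t^q)^{-m}$ |
| PCA03 [4] | $(1+t)^{-q}$ | $(1+t)^{-q-1}$ |
| PCA96 [8] | $e^{-t}$ | $e^{-t}$ |
| PCA06 [15] | $e^{-t/m}$ | $e^{-t}$ |

For PCA96 one reads $m=1$ in (1). For PCA06 the scales are prescribed: $\eta_i=\beta/(m^2\sqrt c)$, where $\beta=n^{-1}\sum_j|x_j-\bar x|^2$.

Subsequential convergence of the first three algorithms is proved in [17], and PCA96 is studied further in [6]. Each center solves its own robust location problem [3] by a mean shift iteration. For mean shift, Yamasaki and Tanaka [14] prove convergence of the whole sequence, with asymptotic rates, for a wide class of kernels. Huang, Fu and Sidiropoulos [5] give a data-dependent termination bound for the Epanechnikov kernel. These results concern a fixed data set. Worst-case bounds for gradient descent [1], including recent work in fixed dimension [18], let an adversary choose the whole objective function. Here the adversary can only place $n$ points of unit mass.

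We ask a question that appears to be new: *at a fixed membership tolerance, how many iterations can $n$ data points force?* We find that the growth is polynomial for PCA93 and PCA03 in dimension $p\ge3$, with exponent exactly $1-1/m$. For example, PCA93 with the usual choice $m=2$ and a small tolerance has worst-case stopping time $\Theta(\sqrt n)$ when $p\ge4$, but $o(\sqrt n)$ when $p\le3$.

Section 2 defines the stopping time and outlines the method. Section 3 treats PCA93 and PCA03 and ends with the main result, Theorem 2. Section 4 treats PCA96 and PCA06, and Section 5 lists what remains open.

## 2 Stopping Time of the PCAs

### 2.1 Problem description

We use the procedure of [17].

**Step 1** Choose $\mu^{(0)}\in[0,1]^{c\times n}$ with no zero row or column, and with positive entries for PCA96 and PCA06. Put $l=1$.

**Step 2** Obtain the centers from $\mu^{(l-1)}$ by (1).

**Step 3** Obtain $\mu^{(l)}$ from these centers by (1).

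**Step 4** Stop if $\max_{i,j}|\mu_{ij}^{(l)}-\mu_{ij}^{(l-1)}|<\epsilon$. Otherwise increase $l$ and return to Step 2.

For fixed $c$ and $m$, and $0<\epsilon\le1/2$, let $N_p(n,\epsilon)$ be the supremum of the final value of $l$. It is taken over all data sets of at most $n$ points in $\mathbb R^p$, all permitted scales and all $\mu^{(0)}$.

The centers evolve independently, so we consider one of them and rescale to $\eta=1$. Put

$$S(a)=\sum_jw(|x_j-a|^2),\qquad P(a)=\sum_jw(|x_j-a|^2)(x_j-a),$$

$$f(a)=\sum_jW(|x_j-a|^2),\qquad W(t)=\int_t^\infty w .$$

We call $S$ the *weight* and $P$ the *pull* of the data. The center moves by $T(a)=a+P(a)/S(a)$. A step from $a$ to $T(a)$ is *active* if it changes some membership by at least $\epsilon$.

The stopping time is at most two plus the total number of active steps of the $c$ centers. Conversely, suppose that the first $N$ steps from $a$ are active. Taking the memberships at $a$ as the rows of $\mu^{(0)}$ gives a stopping time greater than $N$.

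Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and on the fixed curve $\Gamma_1$ of Section 3.3. We write $B_r$ for the closed ball of radius $r$ about the origin. For noninteger $\sigma>0$, $C^\sigma$ is the usual Hölder space.

### 2.2 Proof strategy

Here is an informal outline for the power-law algorithms. At distance $R=n^{1/(2q+2)}$, all $n$ points together weigh as much as one nearby point, yet they contribute $R^2=n^{1-1/m}$ to $f$. Each active step increases $f$ by a fixed amount, and this leads to the upper bound.

To attain the bound, a center must travel a distance of order $R^2$ in a region of diameter of order $R$, under an almost vanishing pull. After rescaling, the limit of $f$ then has a set of critical values of positive measure. For a $C^2$ function, the Morse–Sard theorem forbids this in two variables, while Whitney's construction [13] permits it in three.

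The self-similar curve below follows Whitney. Nearly critical values were studied by Yomdin [16], and Whitney-type examples were used for the subgradient method in [10]. Our main additional task is to generate such a function from few positive unit masses. We use the following form of Whitney's extension theorem [12, Chapter VI, Theorem 4].

**Theorem 1** *Let $E\subset\mathbb R^k$ be closed and let $\sigma>0$ be noninteger. Suppose that polynomials $\Pi_x$, $x\in E$, of degree less than $\sigma$ satisfy*

$$|\nabla^i\Pi_x(x)|\le M,\qquad|\nabla^i(\Pi_y-\Pi_x)(y)|\le M|x-y|^{\sigma-i}$$

*for all $x,y\in E$ and integers $0\le i<\sigma$. Then some $\phi$ with $\|\phi\|_{C^\sigma(\mathbb R^k)}\le C(k,\sigma)M$ has Taylor polynomial $\Pi_x$ at each $x\in E$.*

## 3 Stopping Time of PCA93 and PCA03

In this section $m>1$. Both algorithms satisfy

$$u(t)\asymp W(t)\asymp(1+t)^{-q},\qquad w(t)\asymp(1+t)^{-q-1},\qquad t|w'(t)|\lesssim w(t).\tag2$$

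The rescaled weight $w_b(t)=b^{-2q-2}w(t/b^2)$ equals $(b^{2q}+t^q)^{-m}$ for PCA93 and $(b^2+t)^{-q-1}$ for PCA03. It increases to $w_0(t)=t^{-q-1}$ as $b\downarrow0$.

Put $\delta=\epsilon$, except for PCA93 with $m>3$, where we put $\delta=\epsilon^{(m-1)/2}$.

### 3.1 Ascent estimate

The first inequality of the next lemma is the standard ascent property of mean shift [2].

**Lemma 1** *The gain $f(T(a))-f(a)$ is at least $S(a)|T(a)-a|^2$. For an active step it is $\gtrsim\delta^2\max\{1,S(a)\}$.*

**Proof:** Let $\Delta=|T(a)-a|$, and let $t_j,t_j'$ be the squared distances from $x_j$ to $a$ and to $T(a)$. Since $T(a)$ is the weighted mean, $\sum_jw(t_j)(t_j-t_j')=S\Delta^2$. Hence

$$f(T(a))-f(a)=S\Delta^2+\sum_j\big[W(t_j')-W(t_j)+w(t_j)(t_j'-t_j)\big].\tag3$$

Each bracket is nonnegative because $W$ is convex.

The function $d\mapsto u(d^2)$ is Lipschitz, except for PCA93 with $m>3$, where it is Hölder with exponent $2q$. An active step therefore has $\Delta\gtrsim\delta$, and its gain is $\gtrsim\delta^2S$.

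It remains to show that the gain is $\gtrsim\delta^2$. Let the membership of $x_j$ change by at least $\epsilon$, and put $d=|x_j-a|$.

- If $d\le3$, then $S\ge w(9)$, which suffices.
- If $d>3$ and $\Delta\le d/2$, then $\epsilon\lesssim d^{-2q-1}\Delta$ by the mean value theorem. Thus $S\Delta^2\ge w(d^2)\Delta^2\gtrsim\epsilon^2$.
- If $d>3$ and $\Delta>d/2$, the gain is at least $w(d^2)d^2/4\gtrsim u(t_j)$. By (3) it is also at least $W(t_j')-O(u(t_j))$. Hence it is $\gtrsim\max\{u(t_j),u(t_j')\}\ge\epsilon$. □

**Lemma 2** *Let $R=n^{1/(2q+2)}$ and $K\ge1$. Along any orbit, the number of active steps starting where $f\le R^2/K$ is $\lesssim1+R^2/(K\delta^2)$. The number starting where $f\ge KR^2$ is $\lesssim\log(2n)+K^{1-m}R^2/\delta^2$.*

**Proof:** The first claim follows from Lemma 1, since $f$ never decreases. By Hölder's inequality,

$$f\lesssim\sum_jw(t_j)^{1/m}\le R^2S^{1/m}.$$

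An active step starting in the range $2^iKR^2\le f<2^{i+1}KR^2$ thus gains $\gtrsim\delta^2(2^iK)^m$. There are $\lesssim1+(2^iK)^{1-m}R^2/\delta^2$ such steps. Only $O(\log 2n)$ ranges occur, because $f\lesssim n$. Summing over $i\ge0$ proves the second claim. □

### 3.2 Critical values

We next show that the order $R^2$ cannot be attained under the condition

$$m>3,\qquad\text{or}\qquad p\le2,\qquad\text{or}\qquad p=3\ \text{and}\ m\ne3.\tag4$$

For a finite positive measure $\nu$ on $\mathbb R^p$, put

$$\bar S(a)=\int\frac{d\nu(x)}{|x-a|^{2q+2}},\quad\bar P(a)=\int\frac{(x-a)\,d\nu(x)}{|x-a|^{2q+2}},\quad U(a)=\frac1q\int\frac{d\nu(x)}{|x-a|^{2q}}.$$

The following proof ends with the covering argument of the Morse–Sard theorem [11].

**Lemma 3** *Assume (4). If $\bar S$ is bounded and $\bar P=0$ on a compact set $E$, then $U(E)$ is compact and has Lebesgue measure zero.*

**Proof:** We may assume $\nu\ne0$. For $a\in E$, the ball of radius $d$ about $a$ contributes at most $d^2\bar S(a)/q$ to $U(a)$. It follows that $U$ is continuous on $E$.

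Suppose that $U(E)$ has positive measure. Select the lexicographically first preimage of each value; this is a Borel selection. By Egorov's theorem, there is $E'\subset E$ such that $U(E')$ has positive measure and

$$\omega(d):=\sup_{a\in E'}\int\min\Big\{1,\frac d{|x-a|}\Big\}\frac{d\nu(x)}{|x-a|^{2q+2}}\longrightarrow0\qquad(d\downarrow0).$$

The formal derivative of $\bar P$ is

$$H(a)=\int\Big[(2q+2)\frac{(x-a)(x-a)^T}{|x-a|^2}-I\Big]\frac{d\nu(x)}{|x-a|^{2q+2}}.$$

Let $a,a'\in E'$ and $d=|a-a'|$. The region $|x-a|\le2d$ contributes $O(\omega(d)d^2)$ to $U$, $O(\omega(d)d)$ to $\bar P$ and $O(\omega(d))$ to $H$, at either point. On its complement, Taylor expansion of the integrands about $a$, to orders two, one and zero respectively, leaves errors of the same sizes. Since $\bar P(a)=\bar P(a')=0$, we obtain

$$|H(a')-H(a)|\lesssim\omega(d),\qquad|H(a)(a'-a)|\lesssim\omega(d)d,\qquad|U(a')-U(a)|\lesssim\omega(d)d^2.\tag5$$

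The matrix $H+\bar SI$ is positive semidefinite with trace $(2q+2)\bar S$. Hence $\dim\ker H\le2q+2$, which is less than three when $m>3$. If $p=3$ and $m\ne3$, then $\operatorname{tr}H=(2q-1)\bar S\ne0$. Thus (4) always gives $\dim\ker H\le2$.

Fix $a_0\in E'$ and let $\pi$ be the orthogonal projection onto $\ker H(a_0)$. By the first two estimates in (5), $|a-a'|\le2|\pi(a-a')|$ on a small neighborhood of $a_0$ in $E'$. This neighborhood is therefore covered by $O(d^{-2})$ sets of diameter $d$. By the third estimate, its image under $U$ has outer measure $O(\omega(d))$ for every small $d$, and so is null. Countably many such neighborhoods cover $E'$, a contradiction. □

**Lemma 4** *Under (4), $N_p(n,\epsilon)=o(n^{1-1/m})$ for fixed $p$ and $\epsilon$.*

**Proof:** In this proof constants may depend on everything except $n$. Put $R=n^{1/(2q+2)}$. If the claim fails, then for infinitely many $n$ some orbit has $\gtrsim R^2$ active steps.

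By Lemma 2 with a large fixed $K$, there are $\gtrsim R^2$ of them starting where $R^2/K\le f\le KR^2$. Their gains, excluding the last, sum to at most $KR^2$, so $\gtrsim R^2$ of them have bounded gain. By Lemma 1, their starting points satisfy $S\lesssim1$ and $|P|^2=S\cdot S\Delta^2\lesssim1$. The values of $f$ at these points are separated by $\gtrsim1$.

At such a point, the data within distance $\theta R$ contribute $O(1+\theta^2R^2)$ to $f$, by (2). Those beyond distance $R/\theta$ contribute $O(\theta^{2q}R^2)$. For small fixed $\theta$, the remaining annulus contributes $\gtrsim R^2$, and therefore contains $\gtrsim n$ data points. By packing, boundedly many balls of radius $3R/\theta$ cover all our starting points. One of these balls, which we translate to the origin, contains $\gtrsim R^2$ of them. Call this set of points $RE_n$.

Put $\nu_n=n^{-1}\sum_j\delta_{x_j/R}$, $b=1/R$ and $W_b(t)=\int_t^\infty w_b$. With the kernels evaluated at $|x-a|^2$,

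$$S(Ra)=\int w_b\,d\nu_n,\qquad\frac{P(Ra)}R=\int w_b\cdot(x-a)\,d\nu_n,\qquad\frac{f(Ra)}{R^2}=\int W_b\,d\nu_n.$$

Pass to a subsequence on which $\nu_n\to\nu$ vaguely and $E_n\to E$ in the Hausdorff metric. Let $a_n\in E_n$ tend to $a$. Lower semicontinuity gives $\bar S(a)\lesssim1$.

The last two integrals, taken at $a_n$, converge to $\bar P(a)$ and $U(a)$. Indeed, a ball of radius $d$ about $a_n$ contributes $O(d)$ and $O(d^2+b^2)$ to them. Away from $a$, the integrands converge locally uniformly and vanish uniformly at infinity.

Thus $\bar P=0$ on $E$, and every neighborhood of $U(E)$ eventually contains $R^{-2}f(RE_n)$. The latter set has $\gtrsim R^2$ points separated by $\gtrsim R^{-2}$. Every neighborhood of the compact set $U(E)$ therefore has measure $\gtrsim1$, contradicting Lemma 3. □

### 3.3 A long curve

**Lemma 5** *Let $k\in\{2,3\}$. There are $\alpha\in(k-2,k-1)$ arbitrarily close to $k-1$, each with some $\rho\in(0,1)$, for which the following holds. For every $h=\rho^j$, $j\ge1$, there is a smooth unit-speed curve $\Gamma:[0,L]\to Q=[-1,1]^k$ such that:*

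*(a) $L\asymp h^{-\alpha}$, $|\Gamma''|\lesssim h^{-1}$ and $|\Gamma'''|\lesssim h^{-2}$;*

*(b) $|s-t|\lesssim d+h^{-\alpha}d^{1+\alpha}$, where $d=|\Gamma(s)-\Gamma(t)|$;*

*(c) $\nabla\phi(\Gamma(s))=\Gamma'(s)$ for some $\phi$ with $\|\phi\|_{C^{1+\alpha}(\mathbb R^k)}\lesssim h^{-\alpha}$.*

**Proof:** Divide $Q$ into $J^k$ equal cubes with centers $v_i$. Put $\rho=1/(3J)$, $Q_i=v_i+\rho Q$ and $Q_i^+=v_i+2\rho Q$. Define $\alpha$ by $J^k\rho^{1+\alpha}=1$, so that $\alpha\uparrow k-1$ as $J\to\infty$.

Choose a smooth embedded curve $\Gamma_1$ that agrees with the first coordinate axis outside a compact subset of the interior of $Q$. Require it to meet each $Q_i^+$ exactly in the segment through $v_i$ parallel to that axis, traversed in the positive direction. One may run through the rows in turn and return through the gaps.

Obtain $\Gamma_{j+1}$ from $\Gamma_1$ by replacing its segment in each $Q_i$ with $v_i+\rho(\Gamma_j\cap Q)$. Let $\Gamma=\Gamma_j\cap Q$. The lengths satisfy $L_{j+1}=\text{const}+\rho^{-\alpha}L_j$, and (a) follows.

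We prove (b) for the whole of $\Gamma_j$ by induction. On $\Gamma_1$ we have $|s-t|\le C_1d$ for some $C_1\ge1$. For two points of $\Gamma_{j+1}$ there are three cases.

- If both lie in one $Q_i^+$, the inequality follows by scaling, with the same constant.
- If $d\ge\rho/C_1$, it follows from $|s-t|\le d+L_{j+1}$.
- Otherwise neither point lies in any $Q_i$. They are joined by an arc of $\Gamma_1$ of length at most $C_1d<\rho$. This arc is too short to cross a $Q_i$, so it belongs to $\Gamma_{j+1}$.

For (c), prescribe at $\Gamma(s)$ the value $s$ and the gradient $\Gamma'(s)$. If $\alpha>1$, prescribe also the Hessian $Y=\Gamma'\Gamma''^T+\Gamma''\Gamma'^T$, which satisfies $Y\Gamma'=\Gamma''$. All these data are $O(h^{-\alpha})$. Fix $s$ and put

$$\mathcal R_i(t)=\nabla^i(\Pi_{\Gamma(t)}-\Pi_{\Gamma(s)})(\Gamma(t)).$$

By Theorem 1, it suffices to prove $|\mathcal R_i|\lesssim d^{1-i}(d/h)^\alpha$.

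For $d\ge h$, this follows term by term from (a) and (b). For $d\le h$, (b) gives $|s-t|\lesssim d$. We have $\mathcal R_0'=\mathcal R_1\cdot\Gamma'$, and also $\mathcal R_1'=\mathcal R_2\Gamma'$ if $\alpha>1$. Integrating and using (a), we get $|\mathcal R_i|\lesssim d^{1-i}(d/h)^{\lceil\alpha\rceil}$, which suffices. □

### 3.4 Generating a field by positive mass

For a density $g$ on $\mathbb R^k\times(0,\infty)$ and a point $a\in\mathbb R^k$, define

$$\mathcal P_bg(a)=\iint w_b(|y-a|^2+z^2)(y-a)\,g(y,z)\,dy\,dz.$$

This is a gradient field, because the kernel is radial in $y-a$.

**Lemma 6** *Suppose that $k<2q+2$, $\alpha\in(0,2)\setminus\{1\}$ and $2q+\alpha-k>-1$. There are constants $\Lambda,\zeta_0>0$ with the following property. Let $0<z_0\le1$ and $0<b\le\zeta_0z_0$, and let $V$ be a gradient field with $\|V\|_{C^\alpha(B_3)}\le1$. Then there is a density $g$, supported in $\{|y|\le\Lambda,\ z_0\le z\le\Lambda\}$, such that*

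$$0\le g\lesssim z^{2q+\alpha-k},\qquad|\mathcal P_bg-V|\lesssim z_0^\alpha\quad\text{on }B_2.$$

**Proof:** We first find a signed density by Calderón's reproducing formula, and then make it positive.

For $0\le\zeta\le1$, the derivatives of order $i$ of $w_\zeta(1+|y|^2)$ are bounded by $C_i(1+|y|)^{-2q-2-i}$. Let $F_\zeta$ be its Fourier transform, which is real and radial. After multiplication of this kernel by any monomial, its derivatives of high order have an integrable majorant independent of $\zeta$. Hence $F_\zeta(\xi)$ is smooth for $\xi\ne0$, with all derivatives jointly continuous in $(\zeta,\xi)$.

Write $\nabla F_\zeta(\xi)=-\kappa_\zeta(\xi)\xi$. Since $(1+|y|^2)^{-q-1}$ is a positive mixture of Gaussians, $\kappa_0>0$. Choose $\zeta_0\le1$ so that $\kappa_\zeta\gtrsim1$ on $1\le|\xi|\le2$ for $\zeta\le\zeta_0$.

Take a real radial Schwartz function $\psi$ with $\hat\psi$ supported in this annulus and $\int_0^\infty\hat\psi(z\xi)\,dz/z=1$ for $\xi\ne0$. Define $\Psi^\zeta$ by $\hat\Psi^\zeta=\hat\psi/\kappa_\zeta$. These functions form a bounded set in the Schwartz space, and all their moments vanish. Write $\psi_z(y)=z^{-k}\psi(y/z)$, and likewise $\Psi_z^\zeta$.

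Cutting off a potential of $V$ gives $\phi$ supported in $B_3$, with $\|\phi\|_{C^{1+\alpha}}\lesssim1$ and $\nabla\phi=V$ on $B_2$. For $z\ge z_0$ put

$$g_1(y,z)=z^{2q-k-1}(\Psi_z^{b/z}*\phi)(y).$$

The pull of the slice of $g_1$ at height $z$ has Fourier transform

$$iz^{k-2q}\kappa_{b/z}(z\xi)\,\xi\,\hat g_1(\xi,z)=z^{-1}\hat\psi(z\xi)\,i\xi\hat\phi(\xi).$$

It therefore equals $z^{-1}\psi_z*\nabla\phi$. Taylor's formula and the vanishing moments give $|g_1|\le C_2z^{2q+\alpha-k}$ and $|\psi_z*\nabla\phi|\lesssim z^\alpha$.

For $Z\ge1$ and $\Lambda\ge\max\{Z,6\}$, define the nonnegative density

$$g_2=(g_1+C_2z^{2q+\alpha-k})\,\mathbf 1\{|y|\le\Lambda,\ z_0\le z\le Z\}.$$

Since $\nabla\phi=\int_0^\infty\psi_z*\nabla\phi\,dz/z$, we have

$$\nabla\phi-\mathcal P_bg_2=\int_0^{z_0}\psi_z*\nabla\phi\,\frac{dz}z+V_1+V_2-V_3.\tag6$$

The integral is $O(z_0^\alpha)$. The other terms are the following gradient fields.

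- $V_1=\int_Z^\infty\psi_z*\nabla\phi\,dz/z$. Its $C^2$ norm is $O(Z^{-k})$.
- $V_2$ is the pull of $g_1$ restricted to $|y|>\Lambda$, $z_0\le z\le Z$. There the Schwartz decay gives $|g_1|\lesssim z^{2q}|y|^{-2k-1}$. Hence $\|V_2\|_{C^2(B_3)}\le C_Z/\Lambda$.
- $V_3$ is the pull of the added density. It vanishes at the origin by symmetry. By the divergence theorem, its first and second derivatives are integrals over $|y|=\Lambda$. Since $z^{2q+\alpha-k}$ is integrable at zero, $\|V_3\|_{C^2(B_3)}\le C_Z\Lambda^{k-2q-2}$.

Because $k<2q+2$, we can choose first $Z$ and then $\Lambda$ so that $\|V_1+V_2-V_3\|_{C^\alpha(B_3)}\le1/2$. These choices do not depend on $V$, $b$ or $z_0$. Apply the same construction, scaled by $1/2$, to this remainder, and continue. The densities and the errors are bounded by geometric series, and the sum of the densities is the required $g$. □

### 3.5 Slow data sets

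We consider two cases, with $\alpha$ supplied by Lemma 5:

(I) $m<3$, $k=3$ and $1<\alpha<2$;

(II) $m>1$, $k=2$ and $\max\{0,1-2q\}<\alpha<1$.

In both cases Lemma 6 applies and $\alpha<2q+1$.

**Lemma 7** *There is $\epsilon_0>0$, depending only on $m$, such that the following holds for each $\epsilon\le\epsilon_0$. For all large $R$ in a geometric sequence whose ratio is independent of $\epsilon$, there is a set of $\lesssim R^{2q+2}\log(1/\epsilon)$ points in $\mathbb R^{k+1}$ on which some orbit begins with*

- *$\gtrsim R^2/\epsilon^2$ consecutive active steps in case (I);*
- *$\gtrsim R^{1+\alpha^2}$ consecutive active steps in case (II).*

**Proof:** We place points $(y,z)$ with $z>0$ and add their mirror images $(y,-z)$. The hyperplane $z=0$ is then invariant. On it, $T$ can be computed from the upper points alone, keeping the first $k$ coordinates of the pull. The data consist of a *rail*, which holds the center near the curve, and a *background*, which drives it forward.

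*Parameters.* Put $\lambda=A\epsilon$ and $\epsilon_0=1/(2A)$, where $A=A(m)\ge1$ is fixed at the end. Let $D\ge1$ and $s_i=i/D$. For $s\in\mathbb R$ and $|\xi|\le1$, define the sums for a straight rail,

$$S_0=\sum_{i\in\mathbb Z}w\big(1+|\xi|^2+(s_i-s)^2\big),\qquad P_0=\sum_{i\in\mathbb Z}w\big(1+|\xi|^2+(s_i-s)^2\big)(s_i-s).$$

The function $t\mapsto t\,w(1+|\xi|^2+t^2)$ is odd, analytic in a fixed strip, and $O((1+|t|)^{-2q-1})$ there. Poisson summation gives $|P_0|\le CDe^{-D/C}$. We can therefore choose $D\asymp\log(1/\lambda)$ so that

$$S_0\asymp D,\qquad|P_0|\le\lambda D/2,\tag7$$

with constants depending only on $m$.

Let $\theta>0$ be a small constant, independent of $\epsilon$, and let $h=\rho^j$. Put

$$R=\lambda\theta^{-1}h^{-\alpha}\ \text{ in case (I)},\qquad R=h^{-1/\alpha}\ \text{ in case (II)},\qquad r=hR.$$

In both cases $r$ grows like a positive power of $R$. Below, $o(1)$ refers to $h\to0$ with $\epsilon$ and $\theta$ fixed, uniformly in the position. Implied constants do not depend on $\theta$ until it is fixed.

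*The rail.* Let $\gamma(s)=R\,\Gamma(s/R)$ for $0\le s\le\ell=RL$. The rail consists of the points $(\gamma(s_i),1)$ with $0\le s_i\le\ell$.

Split its pull and its weight into near and far parts, using a smooth radial cutoff in $|y-a|$ that falls from one to zero between $r$ and $2r$. The far pull $P^{\rm far}$ is a gradient field.

By Lemma 5(b), a ball of radius $d\ge r$ contains $\lesssim Dr^{-\alpha}d^{1+\alpha}$ rail points. Decompose $P^{\rm far}$ on $B_{3R}$ smoothly into dyadic distances $r\le d\lesssim R$. For $i\le2$, the piece at distance $d$ has derivatives of order $i$ of size $O(Dr^{-\alpha}d^{\alpha-2q-i})$. By interpolation, its $C^\alpha$ norm as a function of $a/R$ is $O(Dh^{-\alpha}d^{-2q})$. Summing gives

$$\|P^{\rm far}(R\,\cdot)\|_{C^\alpha(B_3)}=o(h^{-\alpha}).$$

Since $\alpha<2q+1$, the same count shows that the far weight and the Lipschitz constant of $P^{\rm far}$ are $o(1)$.

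*The background.* With $\phi$ from Lemma 5(c), the gradient field

$$V(a)=\lambda D\,\nabla\phi(a)-P^{\rm far}(Ra)$$

has $C^\alpha(B_3)$ norm at most $M=C\lambda Dh^{-\alpha}$ for small $h$. Apply Lemma 6 to $V/M$, with $b=1/R$ and $z_0=\sqrt r/R$. Let $\nu$ be the image of the measure $MR^{2q+1}g\,dy\,dz$ under dilation by $R$. It is supported in $z\ge\sqrt r$.

The pull of $\nu$ at $Ra$ is $M\mathcal P_bg(a)$, and $Mz_0^\alpha=C\lambda Dr^{-\alpha/2}=o(1)$. Hence

$$(P_\nu+P^{\rm far})(\gamma(s))=\lambda D\,\gamma'(s)+o(1).\tag8$$

The total mass and the weight of $\nu$ satisfy

$$|\nu|\lesssim MR^{2q+1}\lesssim DR^{2q+2},\qquad S_\nu\lesssim\frac MR\int_{z_0}^\Lambda z^{\alpha-2}\,dz\lesssim\theta D.\tag9$$

In case (I) this holds because $M/R=C\theta D$ and $\alpha>1$. In case (II) it holds because $M/R$ and $Mz_0^{\alpha-1}/R$ are both $o(1)$.

*Passing to points.* Draw a Poisson process with intensity $\nu$. At a point of the hyperplane, each summand of its pull or weight has size at most $r^{-q}$, and the variances are at most $r^{-q}S_\nu$. By Bernstein's inequality, a deviation larger than $r^{-q/4}$ has probability $O(\exp(-r^{q/2}/(CD)))$.

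With probability at least $1/2$ there are $O(DR^{2q+2})$ points. The summands are uniformly Lipschitz, so a union bound over a net of mesh $R^{-2q-3}$ controls all of $B_{2R}$. Thus some realization has $O(DR^{2q+2})$ points, and its pull and weight differ from $P_\nu$ and $S_\nu$ by $o(1)$ on $B_{2R}$. Take it as the background. By (2) and (9), its pull has Lipschitz constant $O(\theta D)$ on $B_{2R}$.

*The orbit.* Consider $a=\gamma(s)+\xi$, where $\ell/4\le s\le3\ell/4$, $|\xi|\le\lambda$, and $\xi$ is orthogonal to $e=\gamma'(s)$.

By Lemma 5(b), the summands of the near rail are $O((1+|s_i-s|)^{-2q-1})$. By Lemma 5(a),

$$\gamma(s_i)-\gamma(s)=(s_i-s)e+O(|s_i-s|^2/r).$$

The near rail therefore has weight $S_0+o(1)$ and pull $P_0e-S_0\xi+o(1)$. Adding the other contributions by (8) and (9), we get for small $h$

$$S(a)=S_0+O(\theta D),\qquad P(a)=(\lambda D+P_0)e-S_0\xi+O(\theta\lambda D).$$

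For small $\theta$, (7) now gives

$$T(a)=\gamma(s)+\tau e+O(\theta\lambda),\qquad\tau=\frac{\lambda D+P_0}{S_0}\asymp\lambda.\tag{10}$$

Thus $T(a)=\gamma(s+\tau)+O(\theta\lambda)$. Let $\gamma(s')$ be a nearest point of the curve, and write $T(a)=\gamma(s')+\xi'$. Then $|\xi'|\lesssim\theta\lambda$, and Lemma 5(b) gives $s'=s+\tau+O(\theta\lambda)$. In particular $s'$ is an interior parameter, so $\xi'\perp\gamma'(s')$. For small $\theta$ we have $|\xi'|\le\lambda$ and $s'-s\asymp\lambda$.

By induction, the orbit from $\gamma(\ell/4)$ makes $\gtrsim\ell/\lambda$ steps of the form (10), each with $|\xi|\lesssim\theta\lambda$.

To see that these steps are active, choose $i$ with $\sigma=s-s_i\in[1,2]$. Up to errors $O(\theta\lambda)$, the squared distance to this rail point changes from $1+\sigma^2$ to $1+(\sigma+\tau)^2$. Fix $\theta$ so small that the increase is at least $\tau$. Both squared distances lie in an interval $[1,C(m)]$. The membership therefore falls by at least $\lambda/A=\epsilon$, for a suitable $A$ depending only on $m$.

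Finally, $\ell\asymp R^2/\lambda$ in case (I) and $\ell\asymp R^{1+\alpha^2}$ in case (II). The rail has $O(D\ell)=o(R^{2q+2})$ points, so both counts in the lemma follow. □

### 3.6 Stopping-time theorem for PCA93 and PCA03

**Theorem 2** *Consider PCA93 or PCA03 with $m>1$, $c$ clusters and constant scales. Let $\delta$ be as defined at the start of this section.*

*(1) For all $p$, $n$ and $0<\epsilon\le1/2$,*

$$N_p(n,\epsilon)\le C(m)\,c\,\delta^{-2}\,n^{1-1/m}.$$

*(2) If $m<3$, $p\ge4$, $\epsilon\le\epsilon_0(m)$ and $n\ge n_0(m,\epsilon)$, then*

$$N_p(n,\epsilon)\ge\frac1{C(m)\,\epsilon^2}\left(\frac n{\log(1/\epsilon)}\right)^{1-1/m}.$$

*(3) If $p\ge3$ and $\epsilon\le\epsilon_0(m)$ is fixed, then $N_p(n,\epsilon)=n^{1-1/m+o(1)}$.*

*(4) Fix $p$ and $\epsilon\le\epsilon_0(m)$, and let $m\ne3$. Then $N_p(n,\epsilon)=\Theta(n^{1-1/m})$ if $m<3$ and $p\ge4$, and $N_p(n,\epsilon)=o(n^{1-1/m})$ otherwise.*

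**Proof:** Part (1) follows from Lemma 2 with $K=1$, summed over the centers.

For (2), fix $\alpha$ in case (I) of Lemma 7, and take the largest admissible $R$ for which the bound on the number of points is at most $n$. Then $R^2\gtrsim(n/\log(1/\epsilon))^{1-1/m}$, and the data embed in every $\mathbb R^p$ with $p\ge4$.

In the same way, case (II) gives, for $p\ge3$,

$$\liminf_{n\to\infty}\frac{\log N_p(n,\epsilon)}{\log n}\ge\frac{1+\alpha^2}{2q+2}.$$

Since $\epsilon_0$ does not depend on $\alpha$, we may let $\alpha\uparrow1$. Together with (1), this proves (3). Part (4) follows from (1), (2) and Lemma 4. □

## 4 Extensions to PCA96 and PCA06

Exponential memberships are much simpler. The upper bound below follows quickly from the known Gaussian ascent inequality; see the proof of Claim 13 in [9]. We add a matching example that respects the data-dependent scale of PCA06.

**Theorem 3** *For PCA96 and PCA06, $N_p(n,\epsilon)\le C(m)\,c\,\epsilon^{-2}\log(n/\epsilon)$ for all $p$, $n$ and $0<\epsilon\le1/2$. If $\epsilon$ is small enough in terms of $m$, and $n\ge n_0(m,c,\epsilon)$, then $N_p(n,\epsilon)\ge\epsilon^{-2}\log n/C(m)$ for every $p\ge1$.*

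**Proof:** Here $f=S$, so identity (3) shows that a step multiplies $f$ by at least $1+\Delta^2$. An active step has $\Delta\gtrsim\epsilon$. After the first active step we have $\epsilon^m\le f\le n$, and the upper bound follows.

For the lower bound, put $\lambda=A\epsilon\le1$ and $J=\lfloor\sqrt n\rfloor$. On the line, take $x_j=(\log j)/(2\lambda)$ for $j\le J$. Space the other $n-J$ points equally in $[x_J,x_J+\theta]$.

For PCA96 take $\theta=\eta=1$. For PCA06, the variance $\beta$ is continuous in $\theta$ and tends to $\theta^2/12$ as $n\to\infty$. We can thus choose $\theta$ with $\beta=m^2\sqrt c$, which again gives $\eta=1$.

Let $x_J/3\le a\le2x_J/3$, and let $\varphi(y)$ be $e^{-y^2}$ or $ye^{-y^2}$. The last $n-J$ points contribute $o(1)$ to $\sum_j\varphi(x_j-a)$. The first $J$ points have counting function $e^{2\lambda x}+O(1)$ for $x\le x_J$. Integration by parts gives, uniformly in $a$,

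$$\sum_j\varphi(x_j-a)=2\lambda e^{2\lambda a}\left(\int_{\mathbb R}\varphi(y)e^{2\lambda y}\,dy+o(1)\right).$$

Hence $T(a)=a+\lambda+o(1)$. Some data point lies in $[a-2,a-1]$, and its membership falls by $\gtrsim\lambda$. The step is therefore active when $A=A(m)$ is large. The orbit from $x_J/3$ makes $\gtrsim x_J/\lambda\asymp\epsilon^{-2}\log n$ such steps. □

## 5 Conclusion

At a small fixed tolerance, the worst-case stopping time is logarithmic in $n$ for PCA96 and PCA06. For PCA93 and PCA03 in dimension at least three, it has exponent $1-1/m$. The power-law argument has four parts.

**S1.** (Ascent) Every active step has a definite gain, and the gains grow rapidly once $f$ exceeds $n^{1-1/m}$.

**S2.** (Critical values) A run of that length requires a limiting potential whose Hessian has a kernel of dimension at least three. Condition (4) excludes this.

**S3.** (Positive mass) On a flat of dimension $k<2m/(m-1)$, Hölder gradient fields can be approximated by the pull of a positive measure of controlled mass.

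**S4.** (Tracking) A thin rail of data makes the discrete iteration follow a Whitney curve, with every step active.

Three questions are not settled here:

- the exponent in dimensions one and two;
- whether the order $n^{2/3}$ itself is attained when $m=3$ and $p\ge3$;
- the exact dependence on $\epsilon$. For $m<3$, $p\ge4$ and large $n$, our bounds differ by the factor $(\log(1/\epsilon))^{1-1/m}$.

The slow data sets depend on $n$ and $\epsilon$, and their diameter is large compared with $\sqrt\eta$. We make no claim about typical data.
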